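# SHARP CONVERGENCE CRITERIA FOR STATIONARY $k$-STEP METHODS WITH FROZEN DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-step recursions with constant real coefficients which use one frozen derivative and one function evaluation per step. Suppose that $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le q<1$ on the whole space. In Hilbert spaces, some such method converges for all these equations and all starting values if $q<\cos\frac{\pi}{2k+2}$, and none does if $q>\cos\frac{\pi}{2k+2}$. In Banach spaces the threshold lies between $k/(k+2)$ and $1-c/k$, where $c>0$ is an absolute constant. Both convergence statements are obtained with one explicit family of methods. For classes of equations in Hilbert spaces described by a plane region, we give a necessary and sufficient condition for the existence of a convergent $k$-step method. For convex symmetric regions, we bound the number of evaluations by an exponential of a length attached to the region. In infinite dimension, no deterministic algorithm using point values of $F$ and its derivatives can avoid this exponential growth.

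**Keywords:** nonlinear equations, frozen derivative, multi-step methods, global convergence, computational efficiency.

**AMS Subject Classification:** 65J15, 65H10, 47J25, 65Y20.

## 1. Introduction

Let $B_1$ and $B_2$ be real Banach spaces and let $F:\Omega\subseteq B_1\to B_2$. We wish to compute a solution $x^*$ of $F(x)=0$. Newton's method forms and inverts a new derivative at every step. The cheapest alternative ([11]) keeps one invertible operator $A\in\mathcal L(B_1,B_2)$, usually the frozen derivative $F'(x_0)$, and iterates the chord map

$$G(x)=x-A^{-1}F(x). \tag{1}$$

Sharma and Kumar [13] constructed weighted-Newton methods with frozen derivative in which each added substep raises the order by two. They also stressed the problem of enlarging the convergence domain without further hypotheses. The radius they guarantee, however, never exceeds the one they obtain for Newton's step, and in their examples it shrinks rapidly as substeps are added.

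Their basic hypothesis is the center condition, in which $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|$ is bounded by a function $\omega_0(\|x-x^*\|)$. We ask how much a frozen derivative can achieve from a bound on $\omega_0$ alone. For $0<q<1$, let $\mathcal C(q)$ be the class of $C^1$ maps $F:B_1\to B_2$ having a zero $x^*$ with $F'(x^*)$ invertible and

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le q\quad\text{for all }x\in B_1. \tag{2}$$

In this class we always take $A=F'(x_0)$. The chord map has Lipschitz constant at most $2q/(1-q)$, so the classical argument requires $q<1/3$.

We consider all *stationary $k$-step methods*

$$x_n=\sum_{i=1}^k\big(\alpha_ix_{n-i}+\beta_iG(x_{n-i})\big),\qquad n\ge k, \tag{3}$$

with real constants $\alpha_i,\beta_i$. Each step costs one function evaluation and one solve with $A$. Here $k$ is the depth of the recursion, whereas in [13] it counts the substeps between two derivative evaluations. A method *converges on a class* if $x_n\to x^*$ for every equation of the class and all starting values $x_0,\dots,x_{k-1}$.

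Let $q_k^H$ be the supremum of those $q$ for which some method (3) converges on $\mathcal C(q)$ in all Hilbert spaces. Define $q_k^B$ in the same way for Banach spaces. Our main result is

$$q_k^H=\cos\frac{\pi}{2k+2},\qquad \frac{k}{k+2}\le q_k^B\le1-\frac ck, \tag{4}$$

with an absolute constant $c>0$. Thus one derivative evaluation gives global convergence for every $q<1$. The least number of steps is of order $(1-q)^{-1/2}$ in Hilbert spaces and of order $(1-q)^{-1}$ in Banach spaces.

The first formula comes from a general criterion, Theorem 3.1. For a class of equations in Hilbert spaces described by a plane region, a convergent $k$-step method exists exactly when $0$ and $1$ can be joined inside the region by a chain of $k$ discs with real diameters. Theorem 3.4 bounds the number of evaluations from above and below when the region is convex and symmetric.

The closest earlier work is the following. Stationary $k$-step methods for linear systems were analysed by conformal mapping in [10, 3], and local convergence for nonlinear systems was treated in [5]. For $k=1$ in Hilbert space, our method is Zarantonello's contractive averaging [15]. Inequality (13) below is of the type for which Hilding [6] proved solvability by continuation. Combinations of averages with different damping appear in optimization [8]. Comparing a trajectory with its time shifts goes back to Zames and Falb [14], and attaching a complex number to a pair of increments is the idea of scaled relative graphs [12].

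In the lower bounds we use periodic orbits, as was done for the heavy-ball method in [4], and a kernel identity from [1]. We also use the resisting oracle of [9], combined with local flattening as in [7]. We know of no earlier determination of the thresholds (4).

Section 2 introduces the methods and proves their convergence. Section 3 treats the optimal number of steps and of evaluations. Examples and applications follow in sections 4 and 5.

## 2. The method and its convergence

Choose a partition $0=\theta_0<\theta_1<\dots<\theta_k=1$ and a number $a>1$. Put $c_j=\theta_j-\theta_{j-1}$ and $\lambda_j=a^{-2j}$. Starting from vectors $w_{0,1},\dots,w_{0,k}$, consider the scheme

$$\begin{aligned}x_n&=c_1w_{n,1}+\dots+c_kw_{n,k},\\ w_{n+1,j}&=w_{n,j}+\lambda_j\big(G(x_n)-w_{n,j}\big),\qquad j=1,\dots,k.\end{aligned} \tag{5}$$

The iterate is a weighted mean of $k$ running averages of the chord map, each with its own time scale.

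Eliminating the $w_{n,j}$ gives a recursion (3) with $1-\sum\alpha_iz^i=\prod_j(1-(1-\lambda_j)z)$. Conversely, arbitrary values $x_0,\dots,x_{k-1}$ are produced by suitable $w_{0,j}$. Indeed, the equations for these vectors have the nonsingular matrix $\big(c_j(1-\lambda_j)^n\big)$, $0\le n<k$.

Define the *margin* of $G$ at $\theta\in[0,1]$ by

$$\mu(\theta)=\inf\left\{\frac{\|x-y-\theta(G(x)-G(y))\|}{\|G(x)-G(y)\|}:\ x,y\in\Omega,\ G(x)\ne G(y)\right\}.$$

It is infinite if $G$ is constant, and is otherwise a 1-Lipschitz function of $\theta$. We use one of the following hypotheses, where $0<\nu<1$:

- (B) $c_j\le\nu\,\mu(\theta_{j-1})$ for $j=1,\dots,k$.
- (H) $B_1$ is a Hilbert space and $c_j\le2\nu\,\mu\big(\frac{\theta_{j-1}+\theta_j}2\big)$ for $j=1,\dots,k$.

For $k=1$, hypothesis (B) says that $G$ is a contraction. If $\mu>0$ on $[0,1]$, then (B) holds for every sufficiently fine partition. No differentiability is assumed.

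Either hypothesis gives $\mu(0)>0$ and $\mu(1)>0$. Hence $G$ is Lipschitz, and with $K=1+1/\mu(1)$,

$$\|x-y\|\le K\,\|(x-G(x))-(y-G(y))\|,\qquad x,y\in\Omega. \tag{6}$$

2.1. **Global convergence.** Fix $\varepsilon\in(0,1)$ and put $m=1/(1-\varepsilon)$. Take $\varepsilon$ so small that the relevant denominator below is positive, and set

$$\Gamma=\frac{\nu}{1-\nu m}\ \text{ under (B)},\qquad \Gamma=\frac{2\nu}{1-\nu(2m-1)}\ \text{ under (H)}.$$

Choose $a$ and define $\sigma$ by

$$a\ge1+2\Gamma(1+2m),\qquad a^{-2}\le\varepsilon,\qquad \sigma=1-\varepsilon\lambda_k. \tag{7}$$

Suppose that $x_0,\dots,x_N\in\Omega$. Put $x_n=x_0$ for $n<0$, and $g_n=G(x_n)$. On sequences define

$$(Su)_n=u_{n-1},\qquad \Delta_i=I-S^i,\qquad E_j=\sum_{i\ge1}\pi_j(i)S^i,\qquad \pi_j(i)=\lambda_j(1-\lambda_j)^{i-1}.$$

Then (5) reads

$$x=\sum_jc_jE_jg+r,\qquad r_n=\sum_jc_j(1-\lambda_j)^{\max(n,0)}(w_{0,j}-g_0).$$

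The sequences $h_j=c_j(g-E_jg)$ vanish for $n\le0$ and satisfy

$$x-g=r-\sum_jh_j,\qquad \Delta_1(c_jE_jg)=\lambda_jSh_j. \tag{8}$$

For a sequence $u$ vanishing for $n<0$, let $|u|$ be the norm of $(\sigma^{-n}\|u_n\|)_{0\le n\le N}$. We take the maximum norm under (B) and the Euclidean norm under (H). Finally, put $R=\sigma|\Delta_1r|/\lambda_k$.

**Lemma 2.1.** *Under (7) and either (B) or (H),*

$$\sum_{j=1}^k|h_j|\le\frac{2a}{a-1}\,\Gamma mR.$$

**Proof.** Since $|Su|\le|u|/\sigma$, the operator $E_l$ has norm at most

$$\sum_i\pi_l(i)\sigma^{-i}=\frac{\lambda_l}{\sigma-1+\lambda_l}\le m.$$

Using this and the identity $\Delta_i=\sum_{t=0}^{i-1}S^t\Delta_1$, we get

$$\sum_i\pi_l(i)|\Delta_iu|\le(1+m)|u|,\qquad \sum_i\pi_l(i)|\Delta_iu|\le\frac{\sigma m}{\lambda_l}|\Delta_1u|. \tag{9}$$

The second inequality only requires $u$ to be constant for $n\le0$.

Fix $l$ and write

$$x-\theta_{l-1}g=c_lE_lg+y_l,\qquad y_l=-\sum_{j<l}h_j+\sum_{j>l}c_jE_jg+r.$$

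We claim that

$$c_l|\Delta_ig|\le\Gamma|\Delta_iy_l|\qquad\text{for all }i\ge1. \tag{10}$$

Under (B), apply the definition of $\mu(\theta_{l-1})$ to the pairs $x_n,x_{n-i}$. This gives $c_l|\Delta_ig|\le\nu\big(mc_l|\Delta_ig|+|\Delta_iy_l|\big)$, which is (10).

Under (H), the same argument at the midpoint gives

$$c_l|\Delta_ig|\le\nu c_l|(2E_l-I)\Delta_ig|+2\nu|\Delta_iy_l|.$$

By Parseval's identity and causality, the norm of $2E_l-I$ is at most the maximum of $|2e(z)-1|$ on $|z|=1/\sigma$, where $e(z)=\lambda_lz/(1-(1-\lambda_l)z)$. The image of this circle under $e$ is a circle with real center. It meets the real axis at $\lambda_l/(\sigma-1+\lambda_l)$ and $-\lambda_l/(\sigma+1-\lambda_l)$. Both points lie in $[1-m,m]$, because $\lambda_l\le\varepsilon$. So the norm is at most $2m-1$, and (10) follows again.

Now $h_l=\sum_i\pi_l(i)c_l\Delta_ig$. By (8)–(10),

$$|h_l|\le\Gamma\Big((1+m)\sum_{j<l}|h_j|+\frac m{\lambda_l}\sum_{j>l}\lambda_j|h_j|+\frac{m\lambda_k}{\lambda_l}R\Big).$$

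Let $H=\max_ja^{k-j}|h_j|$. Multiplying by $a^{k-l}$ and summing two geometric series, we obtain

$$H\le\frac{\Gamma(1+2m)}{a-1}H+\Gamma mR\le\frac H2+\Gamma mR.$$

Hence $|h_j|\le2\Gamma mR\,a^{j-k}$, and the lemma follows. □

**Theorem 2.1.** *Let $\Omega=B_1$, let (B) or (H) hold, and let $a$ satisfy (7). Then $F$ has a unique zero $x^*$, and for all starting values the scheme (5) satisfies $\|x_n-x^*\|=O(\sigma^n)$.*

**Proof.** Since $1-\lambda_j<\sigma$ for all $j$, the number $R$ is bounded independently of $N$. By Lemma 2.1 and (8), $\|x_n-G(x_n)\|=O(\sigma^n)$. By (6), the sequence is Cauchy, and its limit is a fixed point of $G$. Uniqueness and the error estimate also follow from (6). □

2.2. **Semilocal convergence.** Given $x_0\in\Omega$, put $\eta=\|A^{-1}F(x_0)\|$ and start (5) from

$$w_{0,j}=G(x_0)\quad(j<k),\qquad w_{0,k}=G(x_0)+\frac{x_0-G(x_0)}{c_k}. \tag{11}$$

**Theorem 2.2.** *Suppose that (B) holds with $\nu=1/2$ and that $\Omega$ contains the closed ball $\bar U(x_0,5K\eta)$. Take $a=11$. Then the iterates $x_n$ of (5), (11) remain in this ball and converge to the only zero $x^*$ of $F$ in $\Omega$. Moreover,*

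$$\|x_n-x^*\|\le5K\eta\,\Big(1-\frac1{5\cdot121^{k}}\Big)^n. \tag{12}$$

**Proof.** With $\varepsilon=1/5$ we have $m=5/4$ and $\Gamma=4/3$, so (7) holds. Also $r_n=(1-\lambda_k)^n(x_0-g_0)$ for $n\ge0$, so $R\le\eta$.

If $x_0,\dots,x_N$ lie in the ball, Lemma 2.1 gives $\sum|h_j|\le\frac{11}3\eta$. Then (6) and (8) yield

$$\|x_N-g_N\|\le\tfrac{14}3\eta\sigma^N,\qquad \|x_N-x_0\|\le\tfrac{14}3K\eta.$$

The increment $x_{N+1}-x_N=\sum_j\lambda_j(h_j)_N-\lambda_kr_N$ has norm at most $\eta/3$. Thus $x_{N+1}$ also lies in the ball. Induction and (6) complete the proof as before. □

2.3. **Convergence under the center condition.** A *region* is an open set $D\ne\mathbb C$ containing $[0,1]$. Put $d_D(\theta)=\operatorname{dist}(\theta,\mathbb C\setminus D)$. Let $\mathcal F(D)$ be the class of equations $x=G(x)$, with $G:B_1\to B_1$, for which

$$\mu(\theta)\ge d_D(\theta),\qquad 0\le\theta\le1.$$

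A *$k$-chain* is the union of the closed discs whose diameters are the $k$ intervals of a partition of $[0,1]$. If $D$ contains a $k$-chain, then in Hilbert spaces this partition satisfies (H) throughout $\mathcal F(D)$, with one value of $\nu$. By Theorem 2.1, a single method (5) then converges on $\mathcal F(D)$ in all Hilbert spaces.

The region belonging to (2) is the ellipse $D_q=\{\xi:\ |\xi|+|1-\xi|<1/q\}$.

**Lemma 2.2.** *The ellipse $D_q$ contains a $k$-chain if and only if $q<\cos\frac\pi{2k+2}$. In that case one may take*

$$c_j=\tan\frac{\pi}{2k+2}\,\sin\frac{j\pi}{k+1}.$$

**Proof.** Write $q=\cos\psi$ with $0<\psi<\pi/2$. The map $\xi\mapsto X+iY=q(1-2\xi)$ takes $[0,1]$ onto $[-q,q]$. It takes $\partial D_q$ onto the curve $Y^2=(1-q^2)(1-X^2)$.

Consider the disc with diameter $[\cos t',\cos t]$, where $\psi\le t<t'\le\pi-\psi$. Put $b_\pm=\cos\frac{t'\pm t}2$, so that $|b_+|<b_-$. On the curve,

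$$(X-\cos t)(X-\cos t')+Y^2=(b_+-b_-X)^2+(b_-^2-q^2)(1-X^2).$$

The closed disc lies inside the ellipse exactly when this expression is positive for all $|X|\le1$. This is equivalent to $b_->q$, that is, to $t'-t<2\psi$. So a $k$-chain exists exactly when $\pi-2\psi<2k\psi$.

For $\psi=\pi/(2k+2)$, the angles $(2j+1)\psi$ give a chain in the closed ellipse, with the stated weights. This closed ellipse lies in $D_q$ for every smaller $q$. □

**Theorem 2.3.** *Let $a$ be sufficiently large, depending only on $q$ and $k$.*

*(i) If $q<\cos\frac\pi{2k+2}$, then (5) with the weights of Lemma 2.2 converges on $\mathcal C(q)$ in all Hilbert spaces.*

*(ii) If $q<k/(k+2)$, then (5) with $c_j=1/k$ converges on $\mathcal C(q)$ in all Banach spaces.*

**Proof.** Put $u=x-y$, $g=G(x)-G(y)$ and $M=F'(x^*)^{-1}A$. Then $M(u-g)=F'(x^*)^{-1}(F(x)-F(y))$. By (2), this vector is within $q\|u\|$ of $u$. It is also within $q\|u-g\|$ of $u-g$, since $\|M-I\|\le q$. Therefore

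$$\|g\|\le q\big(\|u\|+\|u-g\|\big). \tag{13}$$

(i) For $g\ne0$, choose $\xi\in\mathbb C$ with $|\xi|=\|u\|/\|g\|$ and $\operatorname{Re}\xi=\langle u,g\rangle/\|g\|^2$. Then $\|u-\theta g\|=|\xi-\theta|\,\|g\|$ for real $\theta$, and (13) says that $\xi\notin D_q$. So the equation belongs to $\mathcal F(D_q)$, and Lemma 2.2 applies.

(ii) For $\theta\in[0,1]$, inequality (13) gives $\|g\|\le q(2\|u-\theta g\|+\|g\|)$. Hence $\mu(\theta)\ge(1-q)/(2q)>1/k$, and (B) holds. □

## 3. Optimal number of steps and computational efficiency

The *symbol* of the method (3) is

$$T(z)=\frac{\sum_i\beta_iz^i}{1-\sum_i\alpha_iz^i}.$$

All our classes contain the equations with constant $G$. Convergence for these forces the denominator to have no zero in the closed unit disc $\overline{\mathbb D}$, and forces $T(1)=1$. We assume both properties from now on.

We shall repeatedly prescribe the derivative of a map at a point. Let $\Phi$ be a smooth Lipschitz map on a Hilbert space. Given a point $\bar x$ and an operator $M$, put $\ell(x)=\Phi(\bar x)+M(x-\bar x)$.

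For $\varepsilon>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\varepsilon,\infty)$, and satisfies $t|\chi'(t)|\le\varepsilon$. This is possible because $\int_0^\varepsilon dt/t$ diverges. The map $\tilde\Phi=\ell+\chi(\|x-\bar x\|)(\Phi-\ell)$ equals $\ell$ near $\bar x$ and equals $\Phi$ outside the ball $U(\bar x,\varepsilon)$. Uniformly in $x$,

$$\tilde\Phi'=\chi\,\Phi'+(1-\chi)M+O(\varepsilon). \tag{14}$$

The same construction works in any finite-dimensional normed space, with a Euclidean norm inside $\chi$.

3.1. **Hilbert spaces.**

**Lemma 3.1.** *The set $T(\overline{\mathbb D})$ contains a $k$-chain.*

**Proof.** Let $P(s)=\sum P_js^j$ have degree $k$ and all its zeros in $\operatorname{Re}s<0$. By the Gauss–Lucas theorem, the zeros $s_i$ of $P^{(j-1)}$ lie in the same half-plane, for $1\le j\le k$. Hence $P_{j-1}\ne0$, and

$$\operatorname{Re}\frac{jP_j}{P_{j-1}}=\operatorname{Re}\frac{P^{(j)}(0)}{P^{(j-1)}(0)}=\sum_i\operatorname{Re}\frac{-1}{s_i}>0. \tag{15}$$

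Put

$$d(s)=(1+s)^k-\sum_i\alpha_i(1+s)^{k-i},\qquad p(s)=\sum_i\beta_i(1+s)^{k-i}.$$

The zeros of $d$ satisfy $|1+s|<1$, so its coefficients $d_j$ are positive. Define the real numbers $t_j=p_{k-j}/d_{k-j}$. Then $t_0=0$ and $t_k=T(1)=1$.

If $\xi\notin T(\overline{\mathbb D})$, then $P=\xi d-p$ has degree $k$ and all its zeros in $|1+s|<1$. Its coefficients are $P_j=d_j(\xi-t_{k-j})$, so (15) gives

$$\operatorname{Re}\frac{\xi-t_{j-1}}{\xi-t_j}>0,\qquad j=1,\dots,k.$$

This means that $\xi$ lies outside every closed disc with diameter from $t_{j-1}$ to $t_j$. These discs are therefore contained in $T(\overline{\mathbb D})$.

Finally, put $\theta_j=\min\{1,\max_{i\le j}t_i\}$. Each nondegenerate interval $[\theta_{j-1},\theta_j]$ lies in $[t_{j-1},t_j]$. Delete repetitions and subdivide to obtain exactly $k$ intervals. □

**Theorem 3.1.** *For every region $D$ and every $k$, the following are equivalent:*

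*(i) some method (3) converges on $\mathcal F(D)$ in all Hilbert spaces;*

*(ii) some method (3) converges in the plane $\mathbb C$ for constant $G$ and for all maps $G(x)=x/\xi$ with $\xi\notin D$;*

*(iii) $D$ contains a $k$-chain.*

*When they hold, the method in (i) can be taken from the family (5).*

**Proof.** The map $x/\xi$ has margin $|\xi-\theta|$, so (i) implies (ii).

Suppose that $\xi=T(z)\notin D$ with $|z|\le1$. Then $z\ne0$, and $x_n=z^{-n}$ solves (3) for $G(x)=x/\xi$ without tending to $0$. So (ii) gives $T(\overline{\mathbb D})\subset D$, and (iii) follows from Lemma 3.1.

That (iii) implies (i) was shown in section 2.3. □

Thus, in Hilbert spaces, the nonlinear equations of $\mathcal F(D)$ need no more steps than the linear ones.

**Lemma 3.2.** *If (3) converges on $\mathcal C(q)$ in the Euclidean plane, then $T(\overline{\mathbb D})\subset\overline{D_q}$.*

**Proof.** Otherwise there is $z$ with $0<|z|<1$ such that $\xi=T(z)$ satisfies $q':=(|\xi|+|1-\xi|)^{-1}<q$. Put

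$$M_1=1-q'\frac{|\xi|}{\xi},\qquad M_0=1-q'\frac{|1-\xi|}{1-\xi}.$$

Then $|M_0-1|=|M_1-1|=q'$ and $\xi M_1+(1-\xi)M_0=0$.

Start from $F(x)=M_1x$ on $\mathbb C$, and prescribe $F'(0)=1$ and $F'(1)=M_0$. By (14), for small $\varepsilon$ the new map belongs to $\mathcal C(q)$ and is unchanged at the points $x_n=z^{-n}$. Since $A=M_0$, we have $G(x_n)=x_n/\xi$. So this divergent sequence solves (3), a contradiction. □

**Theorem 3.2.** *For every $k$, $q_k^H=\cos\frac{\pi}{2k+2}$.*

**Proof.** If a method converges on $\mathcal C(q)$, Lemmas 3.1 and 3.2 give a $k$-chain in $D_{q'}$ for every $q'<q$. By Lemma 2.2, $q\le\cos\frac\pi{2k+2}$. Theorem 2.3 gives the reverse inequality. □

3.2. **Banach spaces.** Here we need nonlinear periodic orbits. Throughout this subsection, we assume that (3) converges on $\mathcal C(q)$ in all finite-dimensional normed spaces. Put

$$\delta=2(1-q),\qquad s(\omega)=\operatorname{Im}T(e^{i\omega}).$$

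The letter $C$ denotes absolute constants.

**Lemma 3.3.** *Let $\delta\le1/25$. If $|T(e^{i\omega})|>1/4$ and $|T(e^{2i\omega})|>1/4$, then*

$$J:=\min_{l=2,3}\Big|s(\omega)-\frac{s(l\omega)}l\Big|\le C\delta.$$

**Proof.** By continuity, we may assume that $\omega/2\pi$ is rational and not an integer. Put $p=1-\delta<q$. Let $\mathsf T$ be the operator on real trigonometric polynomials which multiplies $e^{ilt}$ by $T(e^{-il\omega})$. We show that a large value of $J/\delta$ produces a periodic orbit.

*Step 1: test functions.* Give the circle the metric

$$\varrho(t,t')^2=|e^{it}-e^{it'}|^2+|e^{2it}-e^{2it'}|^2.$$

Write an ordered pair of distinct points as $(\tau+\gamma,\tau-\gamma)$, with $|\tau|\le\pi$ and $0<\gamma<\pi$. Put $y=2\cos\gamma$. The distance between the two points is $2\sin\gamma\sqrt{1+y^2}$. Let $[f](\tau,y)$ be the increment of a function $f$ over this pair, divided by this distance.

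Fix a pair $(0,y_0)$ and define

$$\phi(t)=\frac{\sin t+y_0\sin2t}{\sqrt{1+y_0^2}}.$$

Then $[\phi](\tau,y)$ is the real inner product of the unit vectors $e(\tau,y)$ and $e(0,y_0)$, where

$$e(\tau,y)=\frac{(e^{i\tau},\,ye^{2i\tau})}{\sqrt{1+y^2}}.$$

This map is a smooth embedding of the compact cylinder $(\mathbb R/2\pi\mathbb Z)\times[-2,2]$. Hence

$$1-[\phi]=\tfrac12\|e(\tau,y)-e(0,y_0)\|^2\ge C^{-1}\big(\tau^2+(y-y_0)^2\big).$$

Put $u_l(y)=\sin l\gamma/\sin\gamma$, so that $u_2=y$ and $u_3=y^2-1$. Choose $l\in\{2,3\}$ with $|u_l(y_0)|\ge1/2$, and let

$$\psi(t)=\pm b\Big(\cos t-\frac{\cos lt}{l\,u_l(y_0)}\Big).$$

Then

$$[\psi]=\frac{\mp b}{\sqrt{1+y^2}}\Big(\sin\tau-\frac{\sin l\tau}{l}\,\frac{u_l(y)}{u_l(y_0)}\Big).$$

This function vanishes together with its gradient at $(0,y_0)$, and its second derivatives are bounded by $Cb$. So for a small absolute constant $b>0$ we have $[\phi+\psi]\le1$ everywhere. Thus $\phi$ and $\phi+\psi$ are both 1-Lipschitz for $\varrho$.

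The odd part of $\mathsf T\cos lt$ is $s(l\omega)\sin lt$. Therefore the sign in $\psi$ can be chosen so that

$$[\mathsf T\psi](0,y_0)\ge bJ/\sqrt5.$$

*Step 2: the orbit.* On the first two harmonics, the multipliers of $\delta+p\mathsf T$ have modulus at least $1/5$. Define

$$g^{(2)}=p(\delta+p\mathsf T)^{-1}\phi,\qquad g^{(1)}=g^{(2)}+p\psi,\qquad g=(g^{(1)},g^{(2)}),\qquad x=\mathsf Tg.$$

With $U(v_1,v_2)=(v_2,v_2)$, direct calculation gives

$$g+pU(x-g)=p\,(\phi+\psi,\ \phi),\qquad x^{(1)}=\phi-\delta(\delta+p\mathsf T)^{-1}\phi+p\mathsf T\psi.$$

By the Cauchy–Schwarz inequality, $(\delta+p\mathsf T)^{-1}\phi$ is 5-Lipschitz for $\varrho$. Hence

$$[x^{(1)}](0,y_0)\ge1-5\delta+pbJ/\sqrt5.$$

Suppose that $pbJ\ge5\sqrt5\,\delta$. Then the right side is at least $1$.

After a translation, this construction applies to each pair of distinct points of the finite set $\{n\omega \bmod 2\pi\}$. Take the direct sum over all these pairs, with the maximum norm, and keep the names $x,g,U$. Then $\|U\|=1$. The periodic sequences

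$$x_n=x(n\omega),\qquad g_n=g(n\omega),\qquad \Phi_n=g_n+pU(x_n-g_n)$$

satisfy

$$\|\Phi_n-\Phi_{n'}\|\le p\,\varrho(n\omega,n'\omega)\le p\,\|x_n-x_{n'}\|.$$

*Step 3: the equation.* Extend the map $x_n\mapsto\Phi_n$ coordinatewise to a $p$-Lipschitz map of the whole space, by McShane's theorem. Mollify it, and restore its finitely many prescribed values by adding small multiples of fixed bump functions. We obtain a smooth map $\Phi$ with Lipschitz constant less than $q$.

Let $x^*$ be its fixed point. After shifting the index, we may assume $x_0\ne x^*$. By (14), we can prescribe $\Phi'(x_0)=pU$ and $\Phi'(x^*)=0$, while keeping the Lipschitz constant below $q$ and keeping the values at $x^*$ and all $x_n$.

Then $F=I-\Phi$ belongs to $\mathcal C(q)$, $A=I-pU$, and

$$G(x_n)=A^{-1}(\Phi_n-pUx_n)=g_n.$$

Since $x=\mathsf Tg$, the nonconstant periodic sequence $x_n$ solves (3). This contradicts convergence, so $J<5\sqrt5\,\delta/(pb)$. □

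**Theorem 3.3.** *There is an absolute constant $c>0$ such that $\frac k{k+2}\le q_k^B\le1-\frac ck$ for every $k$.*

**Proof.** The lower bound follows from Theorem 2.3. For the upper bound we must bound $k\delta$ from below, and we may assume that $\delta$ is smaller than a suitable absolute constant.

*Step 1: $|s|$ is small on average near $\omega=0$.* By Lemma 3.2, $|s|\le\sqrt\delta$. Let $Z=\{\omega:|T(e^{i\omega})|\le1/4\}$. Lemma 3.3 gives, for all $\omega$,

$$|s(\omega)|\le C\delta+\tfrac12|s(2\omega)|+\tfrac13|s(3\omega)|+\sqrt\delta\,\big(\mathbf 1_Z(\omega)+\mathbf 1_Z(2\omega)\big). \tag{16}$$

Let $\mathsf P_t$ be the Poisson probability measure of the point $r=e^{-t}$, and put $V(t)=\|s\|_{L^2(\mathsf P_t)}$. The map $\omega\mapsto l\omega$ carries $\mathsf P_t$ to $\mathsf P_{lt}$.

Since $T(r)$ is real, the mean value property for $(T-T(r))^2$ gives

$$\|T-T(r)\|_{L^2(\mathsf P_t)}=\sqrt2\,V(t).$$

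Let $t_0$ be the least positive $t$ with $T(e^{-t})=1/2$. For $t\le t_0$, Chebyshev's inequality gives $\mathsf P_t(Z)^{1/2}\le6V(t)$.

Take $L^2(\mathsf P_t)$ norms in (16). Since $\frac12+\frac13<0.9$ and $\delta$ is small, we get

$$V(t)\le C\delta+0.9\max\{V(2t),V(3t)\},\qquad 0<t\le t_0/2.$$

Starting from $V\le\sqrt\delta$, induction yields

$$V(t)\le C\delta+0.9^j\sqrt\delta,\qquad 0<t\le3^{-j}t_0,\quad j\ge0. \tag{17}$$

*Step 2: a bound for $T'$.* Write $1-\sum\alpha_iz^i=\prod_{j=1}^k(1-z_jz)$, where $|z_j|<1$. The $z_j$ are real or occur in conjugate pairs. Hence

$$B(z)=\prod_j\frac{z-z_j}{1-z_jz}$$

is a Blaschke product with real coefficients. For $0<r<1$ put $K_r(z)=(1-B(r)B(z))/(1-rz)$.

We work in $L^2$ of the unit circle, with normalized measure. The function $T/B$ has no positive frequencies, so $T$ is orthogonal to $zBH^2$, where $H^2$ is the Hardy space. Also $\overline T$ is orthogonal to $zH^2$. Therefore

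$$T'(r)=\big\langle T,\,z(1-rz)^{-2}\big\rangle=\langle T,\,zK_r^2\rangle=\langle T-\overline T,\,zK_r^2\rangle.$$

We have $|K_r(z)|\le2/|1-rz|$ and $\|K_r\|_2^2=(1-B(r)^2)/(1-r^2)$. By the Cauchy–Schwarz inequality,

$$|T'(r)|\le4V(t)\,\frac{\sqrt{1-B(r)^2}}{1-r^2},\qquad r=e^{-t}. \tag{18}$$

*Step 3: integration.* Since

$$1-B(r)^2\le\sum_j\frac{(1-|z_j|^2)(1-r^2)}{(1-|z_j|r)^2},$$

the substitution $r=\cos\tau$ gives

$$\int_0^1\frac{\sqrt{1-B(r)^2}}{1-r^2}\,dr\le\sum_j\int_0^{\pi}\frac{\sqrt{1-|z_j|^2}}{1-|z_j|\cos\tau}\,d\tau=\pi k.$$

Moreover, the integral of $(1-r^2)^{-1}dr$ over the range $3^{-j-1}t_0\le t\le3^{-j}t_0$ is at most $\frac12\ln3$. Inserting (17) in (18), we find

$$\frac12\le\int_{e^{-t_0}}^1|T'(r)|\,dr\le Ck\delta+C\sqrt\delta.$$

For small $\delta$, this bounds $k\delta$ from below. □

3.3. **Number of evaluations.** For a region $D$ define

$$\Lambda=\int_0^1\frac{d\theta}{d_D(\theta)}.$$

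**Theorem 3.4.** *Let $D$ be a convex region, symmetric about the real axis, and let $0<\epsilon<1$.*

*(i) A method (5), (11), depending only on $D$, gives $\|x_n-x^*\|\le\epsilon\|x_0-x^*\|$ on $\mathcal F(D)$ in every Banach space as soon as*

$$n\ge605\,e^{12\Lambda}\big(2\Lambda+\ln(5/\epsilon)\big).$$

*(ii) Consider a deterministic algorithm on $\ell_2$ which evaluates $F$ and all its derivatives at adaptively chosen points $x_0=0,x_1,\dots,x_{n-1}$, and returns $x_n$. Suppose that it achieves the same accuracy for every $C^\infty$ map $F$ with $F'(0)=I$ whose equation, with $A=I$, belongs to $\mathcal F(D)$. Then*

$$n\ge\tfrac14\big(e^{\Lambda}-1\big)\ln(1/\epsilon).$$

**Proof.** (i) Take $c_j=\min\{d_D(\theta_{j-1})/2,\ 1-\theta_{j-1}\}$. Since $d_D$ is 1-Lipschitz, every interval except possibly the last contributes at least $\ln\frac32$ to $\Lambda$. Hence $121^k\le121e^{12\Lambda}$.

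For the same reason, $1+1/d_D(0)$ and $1+1/d_D(1)$ are at most $e^\Lambda$. So $K\le e^\Lambda$ and $\eta\le e^\Lambda\|x_0-x^*\|$, and (12) gives the claim.

(ii) Let $\varphi$ be the Riemann map of the unit disc onto $D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Its coefficients are real. We use two classical facts ([2]): $z/\varphi(z)$ is bounded, and, since $D$ is convex,

$$d_D(\varphi(r))\ge\tfrac12(1-r^2)\varphi'(r),\qquad 0\le r<1. \tag{19}$$

Fix $t>1$ and put $\rho=\varphi^{-1}(1/t)$. Identify $\ell_2$ with the functions in $L^2$ of the circle having real Fourier coefficients. Let $V_j$ be the subspace with frequencies at least $-j$. Let $L$ be multiplication by $1/(t\varphi)$, and put

$$v^*=\frac1{z-\rho},\qquad b=(I-L)v^*.$$

Then $LV_j\subset V_{j+1}$ and $\operatorname{dist}(v^*,V_j)=\rho^j\|v^*\|$. Also $b\in V_1$, because $t\varphi(\rho)=1$.

For an orthogonal operator $W$, put $G_W(x)=W(LW^{-1}x+b)$. We answer a query at $x_i$ with the value $x_i-G_W(x_i)$, the derivative $I$, and zero higher derivatives.

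Suppose that $x_0,\dots,x_i\in WV_{2i}$. The answers so far depend only on the restriction of $W$ to $V_{2i+1}$. We may therefore change $W$ on the orthogonal complement of this subspace so that $x_{i+1}\in WV_{2i+2}$. At the end,

$$\|x_n-Wv^*\|\ge\rho^{2n}\|Wv^*\|.$$

Apply the construction (14) to $G_W$ with $M=0$, in disjoint balls about the distinct query points which avoid $Wv^*$. Call the result $G$. Then $F=I-G$ is smooth, vanishes at $Wv^*$, and agrees with all the answers.

It remains to check the margin. For $u=x-y$, formula (14) gives

$$g:=G(x)-G(y)=\kappa L_Wu+e,\qquad L_W=WLW^{-1},$$

with $\kappa\in[0,1]$ and $\|e\|=O(\varepsilon)\|u\|$. Put $d=d_D(\theta)$ and $\gamma=(t-1)d_D(0)$. By convexity, $tD=D+(t-1)D$ contains the open disc with center $\theta$ and radius $d+\gamma$.

For $\kappa>0$, the boundary values of $t\varphi/\kappa$ lie outside $tD$. So for all $\kappa\in[0,1]$, the vector $v=u-\theta\kappa L_Wu$ satisfies

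$$\|v\|\ge(d+\gamma)\|\kappa L_Wu\|,\qquad \|u\|\le(1+1/\gamma)\|v\|.$$

For small $\varepsilon$, uniformly in $\theta\in[0,1]$, it follows that

$$\|u-\theta g\|-d\|g\|\ge\frac{\gamma}{d+\gamma}\|v\|-(1+d)\|e\|\ge0.$$

Thus the equation belongs to $\mathcal F(D)$, and $\epsilon\ge\rho^{2n}$. Letting $t\to1$, we get the same inequality for $\rho=\varphi^{-1}(1)$. By (19), $\Lambda\le\ln\frac{1+\rho}{1-\rho}$. Hence $\ln(1/\rho)\le2/(e^\Lambda-1)$, and (ii) follows. □

For large $\Lambda$, the cost of a correct digit on $\mathcal F(D)$ is therefore $e^{\Theta(\Lambda)}$, and refreshing the derivative cannot remove the exponential. Part (ii) concerns $\mathcal F(D)$ only. We do not determine the optimal number of evaluations on $\mathcal C(q)$, or the exact value of $q_k^B$.

## 4. Numerical examples

Table 1 evaluates the formulas in (4).

Table 1. Admissible size of the center constant.

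| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $q_k^H$ | 0.7071 | 0.8660 | 0.9239 | 0.9511 | 0.9659 | 0.9898 | 0.9972 |
| $k/(k+2)$ | 0.3333 | 0.5000 | 0.6000 | 0.6667 | 0.7143 | 0.8333 | 0.9091 |

**Example 4.1.** In the plane $\mathbb C$, let $F(x)=(0.36+0.48i)x$ and $A=0.36-0.48i$. These are the two operators from the proof of Lemma 3.2, for $q'=0.8$ and $\xi=\frac12+\frac38i$.

The chord method multiplies the error norm by $1.6$ at each step. Damping with a factor $\lambda>0$ gives the multiplier $(1+0.56\lambda+\lambda^2)^{1/2}$, which still exceeds $1$. For (5) with $k=2$, $c_1=c_2=1/2$ and $a=3$, the characteristic polynomial has the double root $(132-4i)/135$. Its modulus is about $0.9782$, so this method converges.

**Example 4.2.** Consider all equations with $\mu\ge\mu_0>0$ on $[0,1]$. Here $D$ is the strip $|\operatorname{Im}\xi|<\mu_0$, and $\Lambda=1/\mu_0$. By Theorem 3.1, the least number of steps for this class in Hilbert spaces is $\lfloor1/(2\mu_0)\rfloor+1$. By Theorem 2.1, $\lfloor1/\mu_0\rfloor+1$ steps suffice in every Banach space.

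## 5. Applications

**Problem 5.1.** Consider the nonsmooth system $Px+Q|x|=b$ in $\mathbb R^N$, with the absolute value taken componentwise. Suppose that $P+Q\Theta$ is nonsingular for every diagonal matrix $\Theta$ with entries in $[-1,1]$.

Take $A=P$. For $u=x-y$ and $g=G(x)-G(y)$, there is such a $\Theta$ with

$$g=-P^{-1}Q\Theta u,\qquad u-\theta g=P^{-1}(P+\theta Q\Theta)u.$$

By compactness, $\mu>0$ on $[0,1]$. Hence some method (5) converges from all starting values after one factorization of $P$, without any smallness condition on $P^{-1}Q$.

This covers the linear complementarity problem for every matrix $M$ with positive principal minors. There $P=M+I$ and $Q=M-I$, and $\det(P+Q\Theta)$ is a nontrivial nonnegative combination of the principal minors of $M$, the empty minor being $1$.

**Problem 5.2.** Let $F\in\mathcal C(q)$ in an arbitrary Banach space. Suppose that a method of high order, such as one of those in [13], converges in a ball $U(x^*,r^*)$.

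Theorem 2.2 applies with $k=\lceil4q/(1-q)\rceil$ equal weights and $K\le(1+q)/(1-q)$. From any $x_0$, the scheme (5), (11) is therefore inside this ball whenever

$$n>5\cdot121^k\,\ln\frac{5K\eta}{r^*}.$$

The factor $121^k$ is far too large to serve as a practical estimate. For fixed $q$, however, the bound shows that a small radius costs only $O(\ln(\eta/r^*))$ preliminary function evaluations and one derivative.
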